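# Sharp Error Bounds for Stationary Points in Nonconvex Low-Rank Tensor Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a low-rank tensor with a concave penalty on its transformed singular values. Xia, Ng and Zhang bounded the error of every stationary point of this model, provided that the restricted curvature of the loss exceeds three quarters of the weak convexity constant of the penalty. We remove both weak convexity and this comparison. For every concave penalty with finite slope at zero, we give a necessary and sufficient condition for a dimension-free error bound, and we determine the worst-case error, including its leading constant. For penalties that are eventually flat, we also prove an oracle bound in which large singular values incur no shrinkage error. Finally, in Gaussian tensor regression with a sufficiently strong signal, the model has exactly one stationary point. This point has the true multi-rank and equals the rank-constrained least squares estimator. For well-conditioned tensors, the required sample size is linear in the rank.

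## 1 Introduction

Multiway data such as videos and multispectral images often have low-rank frontal slices after an orthogonal transform along the third mode. The transformed tensor nuclear norm (TTNN) [15] exploits this structure, but it shrinks large and small singular values alike. To reduce this bias, Xia, Ng and Zhang [22] considered the model

$$
\min_{\mathcal X\in\Omega}\ f(\mathcal X)+G(\mathcal X),\qquad 
G(\mathcal X):=\sum_{i=1}^{n_3}\sum_{j=1}^{\min\{n_1,n_2\}}p\big(\sigma_j(\widehat{\mathcal X}_{\mathbf U}^{\langle i\rangle})\big). \tag{1}
$$

Here $f$ is a differentiable loss built from $n$ samples, $\Omega\subset\mathbb R^{n_1\times n_2\times n_3}$ is convex, and $p=\beta g_\lambda$ is a concave penalty. Algorithms for (1) are generally only guaranteed to find stationary points. The basic statistical question is therefore how far a stationary point can be from the underlying tensor $\mathcal X^*$.

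### 1.1 Error Bounds for Stationary Points

Loh and Wainwright [10] studied this question for sparse vectors under restricted strong convexity (RSC). They assumed that the penalty is $\mu$-weakly convex and that the RSC constant $\alpha_1$ exceeds $3\mu/4$. They noted that $3/4$ can be lowered to any constant above $1/2$ and that such a condition is not necessary in general. They treated the capped $\ell_1$ penalty by a separate argument. Li and Wu [8] obtained matrix bounds under $\alpha_1>\mu$, and Yao et al. [23] studied penalties on tensor unfoldings.

For model (1), the main theorem of [22] states that, if $g_\lambda$ is $\mu$-weakly convex, $3\beta\mu<4\alpha_1$, and $\lambda$ and $n$ are suitably chosen, then every stationary point satisfies

$$
\|\tilde{\mathcal X}-\mathcal X^*\|_F\le\frac{6\theta\sqrt R}{4\alpha_1-3\beta\mu}. \tag{2}
$$

Here $\theta=\beta\lambda k_0$ is the slope of $p$ at zero, and $R$ is the sum of the entries of the transformed multi-rank of $\mathcal X^*$. The recent theory of Song et al. [16, Theorem 5] for robust tensor regression has a curvature condition and a bound of the same form.

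Sharp thresholds are known for a different nonconvex problem, the factored matrix LASSO, through the work of McRae and Zhang [12]. To our knowledge, neither the exact condition nor the worst-case error has been determined for general concave penalties, even for vectors.

### 1.2 Oracle Properties

The bound (2) grows with the concavity of the penalty, so it does not show any benefit of nonconvex regularization. For sparse vectors, this benefit is well understood [2, 11]. For matrices, Gui et al. [5] separated large from small singular values in an error bound for global minimizers, again with the curvature dominating the concavity.

Carlsson et al. [1] gave conditions for uniqueness among the low-rank stationary points of particular penalties. Wang et al. [19] identified the solution with the truncated singular value decomposition (SVD) in fully observed denoising.

With random measurements, rank recovery at the noise level calls for spectral norm estimates. Xia [21] obtained such estimates for convex estimators with a sample size quadratic in the rank. Stöger and Zhu [17] introduced virtual sequences to obtain a linear dependence for gradient descent in noiseless matrix sensing; see also [9].

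### 1.3 The Contribution

We show that stationary points are governed by the quantity

$$
\nu(\varepsilon):=\sup_{s>0}\frac{(\varepsilon-p'(s))_+}{s}, \tag{3}
$$

where $\varepsilon$ is the effective noise level. A dimension-free bound holds if and only if $\nu(\varepsilon)$ is smaller than the RSC constant (Theorems 1 and 2). Our bound is attained when $\nu(\varepsilon)$ is at most half of that constant. Otherwise, its square is optimal up to a factor $1-1/R$. Under the hypotheses of (2), it gives $11\theta\sqrt R/(8\alpha_1)$, which is always smaller than (2) and does not involve $\mu$. The main tool is a sharp matrix inequality (Lemma 1).

We then prove an oracle bound for all stationary points, also without weak convexity (Theorem 3). For Gaussian tensor regression, we deduce uniqueness of the stationary point, exact multi-rank recovery, and error bounds that do not depend on the regularization parameter (Theorem 4).

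The next subsection fixes notation. Section 2 contains the deterministic results, Section 3 treats tensor regression, and Section 4 concludes. The proofs are in the appendices.

### 1.4 Preliminaries

Fix a real orthogonal matrix $\mathbf U\in\mathbb R^{n_3\times n_3}$. Table 1 lists the notation. The map $\mathcal X\mapsto\overline{\mathcal X}$ is a linear isometry for the Frobenius norm.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $\widehat{\mathcal X}_{\mathbf U}^{\langle i\rangle}$ | the $i$-th frontal slice after $\mathbf U$ is applied to every tube |
| $\overline{\mathcal X}$ | the block diagonal matrix formed by these slices |
| $\lVert\mathcal X\rVert_*$, $\lVert\mathcal X\rVert$ | the nuclear norm (TTNN) and the spectral norm of $\overline{\mathcal X}$ |
| $\operatorname{rank}(\mathcal X)$, $\sigma_j(\mathcal X)$ | the rank and the $j$-th largest singular value of $\overline{\mathcal X}$ |
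| $(r_1,\dots,r_{n_3})$, $R$ | the ranks of the transformed slices of $\mathcal X^*$ (its multi-rank), and their sum |
| $p'$, $x_+$ | the right derivative of $p$, and $\max\{x,0\}$ |

We also use the tangent space $T$ at $\mathcal X^*$. Let $P_i$ and $Q_i$ be the orthogonal projectors onto the column and row spaces of the $i$-th transformed slice of $\mathcal X^*$. Define $\mathcal V_\perp$ to be the tensor with transformed slices $(I-P_i)\widehat{\mathcal V}_{\mathbf U}^{\langle i\rangle}(I-Q_i)$, and put $\mathcal P_T\mathcal V:=\mathcal V-\mathcal V_\perp$. Then $\operatorname{rank}(\mathcal P_T\mathcal V)\le2R$ and $\dim T\le R(n_1+n_2)$.

## 2 Nonconvex Model for Low-Rank Tensor Learning

Throughout, $\Omega$ is a closed convex set with $\mathcal X^*\in\Omega\subset\{\|\mathcal X\|_*\le t\}$. This covers the $\ell_\infty$ and TTNN constraints used in [22].

**Assumption 1.** The function $p:[0,\infty)\to[0,\infty)$ is continuous, concave and nondecreasing, with $p(0)=0$ and $\theta:=p'(0)\in(0,\infty)$.

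We assume neither differentiability nor weak convexity. A point $\tilde{\mathcal X}\in\Omega$ is *stationary* if some $\mathcal Z$ in the limiting subdifferential $\partial G(\tilde{\mathcal X})$ satisfies

$$
\langle\nabla f(\tilde{\mathcal X})+\mathcal Z,\ \mathcal X-\tilde{\mathcal X}\rangle\ge0\qquad\text{for all }\mathcal X\in\Omega. \tag{4}
$$

Since $G$ is Lipschitz, every local minimizer is stationary [14, Chapter 10].

By [7, Theorem 7.1] and separability, $\mathcal Z\in\partial G(\mathcal X)$ means that each pair $X,Z$ of corresponding transformed slices has the form

$$
X=O_1\operatorname{Diag}(x)O_2^T,\qquad Z=O_1\operatorname{Diag}(z)O_2^T, \tag{5}
$$

where the first expression is an SVD. The entry $z_j$ is a one-sided derivative of $p$ at $x_j$ if $x_j>0$, and is any number in $[-\theta,\theta]$ if $x_j=0$.

The number $\nu(\varepsilon)$ in (3) is the least $a\ge0$ for which the line $\varepsilon-as$ stays below $p'(s)$. In particular, $\nu(\varepsilon)<\infty$ implies $\varepsilon\le\theta$. If $p$ is $\beta\mu$-weakly convex and $\varepsilon\le\theta$, then $p'(s)\ge(\theta-\beta\mu s)_+\ge\frac\varepsilon\theta(\theta-\beta\mu s)$. Hence

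$$
\nu(\varepsilon)\le\frac{\varepsilon}{\theta}\,\beta\mu. \tag{6}
$$

Table 2 gives examples, including the minimax concave penalty (MCP) and the smoothly clipped absolute deviation (SCAD).

**Table 2.** Values of $\nu(\varepsilon)$ for $p=\beta g_\lambda$ and $0\le\varepsilon\le\theta$.

| Penalty | $g_\lambda'(s)$ | $\theta$ | $\beta\mu$ | $\nu(\varepsilon)$ |
|---|---|---|---|---|
| TTNN | $\lambda$ | $\beta\lambda$ | $0$ | $0$ |
| MCP | $(\lambda-s/\gamma)_+$ | $\beta\lambda$ | $\beta/\gamma$ | $\varepsilon/(\gamma\lambda)$ |
| SCAD | $\min\{\lambda,\frac{(\gamma\lambda-s)_+}{\gamma-1}\}$ | $\beta\lambda$ | $\beta/(\gamma-1)$ | $\varepsilon/(\gamma\lambda)$ |
| Capped $\ell_1$ | $\lambda\mathbf 1_{s<\gamma\lambda}$ | $\beta\lambda$ | $\infty$ | $\varepsilon/(\gamma\lambda)$ |
| Logarithm | $\lambda/(s+\gamma)$ | $\beta\lambda/\gamma$ | $\theta/\gamma$ | $(\sqrt\theta-\sqrt{\theta-\varepsilon})^2/\gamma$ |

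### 2.1 Statistical Guarantee

**Assumption 2 (RSC).** There are $\alpha>0$, $\tau\ge0$ and $\varrho\in(0,\infty]$ such that

$$
\langle\nabla f(\mathcal X^*+\mathcal V)-\nabla f(\mathcal X^*),\mathcal V\rangle\ge\alpha\|\mathcal V\|_F^2-\tau\|\mathcal V\|_*^2 \tag{7}
$$

whenever $\mathcal X^*+\mathcal V\in\Omega$ and $\|\mathcal V\|_F\le\varrho$.

Our main result is the following.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\varepsilon\ge\|\nabla f(\mathcal X^*)\|+2t\tau$. Suppose that $\nu:=\nu(\varepsilon)<\alpha$. Then every stationary point with $\|\tilde{\mathcal X}-\mathcal X^*\|_F\le\varrho$ satisfies*

$$
\|\tilde{\mathcal X}-\mathcal X^*\|_F\le\mathfrak B:=
\begin{cases}
\dfrac{(\theta+\varepsilon)\sqrt R}{\alpha}, & \nu\le\alpha/2,\\[3mm]
\dfrac{(\theta+\varepsilon)\sqrt R}{2\sqrt{\nu(\alpha-\nu)}}, & \alpha/2<\nu<\alpha.
\end{cases} \tag{8}
$$

To compare with [22], put $\ell:=\sqrt{\log(n_1n_2n_3)/n}$. The RSC condition of that paper has two parts. For $\|\mathcal V\|_F\le1$, it is (7) with $\alpha=\alpha_1$ and $\tau=\tau_1\ell^2$. For $\|\mathcal V\|_F>1$, it bounds the left side of (7) from below by $\alpha_2\|\mathcal V\|_F-\tau_2\ell\|\mathcal V\|_*$. The remaining hypotheses of [22, Theorem 2] are

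$$
3\beta\mu<4\alpha_1,\qquad 4\max\{\|\nabla f(\mathcal X^*)\|,\alpha_2\ell\}\le\theta\le\frac{\alpha_2}{6t},\qquad 4t\ell\max\{\tau_1,\tau_2\}\le\alpha_2. \tag{9}
$$

**Corollary 1.** *Let Assumption 1 and the two-part RSC condition hold.*

*(i) If $2t(\theta+\|\nabla f(\mathcal X^*)\|+\tau_2\ell)\le\alpha_2$, then every stationary point lies within Frobenius distance $1$ of $\mathcal X^*$. Thus the radius restriction in Theorem 1 is automatic.*

*(ii) If $p$ is $\beta\mu$-weakly convex and (9) holds, then every stationary point satisfies*

$$
\|\tilde{\mathcal X}-\mathcal X^*\|_F\le\frac{11\,\theta\sqrt R}{8\,\alpha_1}.
$$

Both results are proved in Appendix B. The bound (2) is at least $3\theta\sqrt R/(2\alpha_1)$ and diverges as $3\beta\mu\uparrow4\alpha_1$. Corollary 1(ii) therefore improves it in every case, by a factor that can be arbitrarily large.

For MCP, SCAD and capped $\ell_1$, the condition $\nu<\alpha$ reads $\varepsilon\le\beta\lambda$ and $\varepsilon<\alpha\gamma\lambda$. It requires no comparison between $\alpha$ and $\beta/\gamma$.

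The next theorem shows that Theorem 1 is sharp for each individual penalty.

**Theorem 2.** *Fix $p$ satisfying Assumption 1, $\alpha>0$, $\varepsilon\ge0$ and an integer $R\ge1$. Let $\mathfrak E$ be the supremum of $\|\tilde{\mathcal X}-\mathcal X^*\|_F$ over all tensor sizes, all $\mathcal X^*$ of rank $R$, all $\alpha$-strongly convex quadratic losses with $\|\nabla f(\mathcal X^*)\|\le\varepsilon$, all feasible sets $\Omega$ as above (with any $t$), and all stationary points. Put $\nu=\nu(\varepsilon)$.*

*(i) If $\nu\le\alpha/2$, then $\mathfrak E=\mathfrak B$.*

*(ii) If $\alpha/2<\nu<\alpha$, then $(1-1/R)\mathfrak B^2\le\mathfrak B^2-\varepsilon^2/\nu^2\le\mathfrak E^2\le\mathfrak B^2$.*

*(iii) If $\nu\ge\alpha$, then $\mathfrak E=\infty$.*

The proof is in Appendix C. Its examples are diagonal, so the theorem also holds within matrices ($n_3=1$) and within sparse vectors ($n_1=n_2=1$).

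**Remark 1.** The proof in [22] uses its Lemma 8, which asserts that $\sum_{j>r}p(\sigma_j(Y))\ge\sum_{j>r}p(\sigma_j(X-Y))$ when $\operatorname{rank}X=r$. This fails for $X=\operatorname{Diag}(1,0)$ and $Y=\operatorname{Diag}(0,1)$. We do not use that lemma, and Corollary 1 confirms the conclusion (2).

**Remark 2.** Theorem 1 and Corollary 1 remain valid for complex unitary $\mathbf U$ when subgradients are taken in the form (5), as in [22]. The proofs are the same, with conjugate transposes and real parts of traces.

### 2.2 Oracle Guarantee

The examples behind Theorem 2 have singular values of the order of the threshold. Larger singular values are estimated more accurately.

**Theorem 3.** *Let Assumptions 1 and 2 hold, let $\varepsilon\ge\|\nabla f(\mathcal X^*)\|+2t\tau$, and suppose that $p$ is constant on $[b,\infty)$. Choose $h\ge2b$ such that*

$$
\kappa:=\alpha-\nu(\varepsilon)-4\tau R-4\theta/h>0.
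$$

*Let $R_h$ be the number of singular values of $\mathcal X^*$ in $(0,h)$. Then every stationary point with $\|\tilde{\mathcal X}-\mathcal X^*\|_F\le\varrho$ satisfies*

$$
\|\tilde{\mathcal X}-\mathcal X^*\|_F\le\frac{\|\mathcal P_T\nabla f(\mathcal X^*)\|_F+(\theta+\varepsilon)\sqrt{R_h}}{\kappa}. \tag{10}
$$

The proof is in Appendix D. If $R_h=0$, only the noise in the tangent space contributes to the numerator.

The theorem is deterministic, so any feasible point satisfying its hypotheses can play the role of $\mathcal X^*$. We use this observation next to prove uniqueness.

## 3 Least Squares Loss for Tensor Regression

Suppose that $y_i=\langle\mathcal A_i,\mathcal X^*\rangle+e_i$ for $i=1,\dots,n$. The entries of the $\mathcal A_i$ are standard Gaussian, $e_i\sim N(0,\sigma_0^2)$, and all these variables are independent. Let $\sigma_{\min}$ be the smallest nonzero singular value of $\mathcal X^*\neq0$, and put

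$$
f(\mathcal X):=\frac1{2n}\sum_{i=1}^n(\langle\mathcal A_i,\mathcal X\rangle-y_i)^2,\qquad D:=n_1+n_2+\log n_3,\qquad \eta:=\sigma_0\sqrt{D/n}.
$$

**Theorem 4.** *Let $\Omega=\{\|\mathcal X\|_*\le t\}$ with $t\ge\frac54\|\mathcal X^*\|_*$. Let $p$ satisfy Assumption 1 and be constant on $[b,\infty)$. Set $\varepsilon:=C_0(\eta+tD/n)$ with $C_0=2\cdot10^4$, and suppose that*

$$
\nu(\varepsilon)\le\tfrac12,\qquad\sigma_{\min}\ge\max\{3b,60\theta\}. \tag{11}
$$

*Then the following statements hold with probability at least $1-7e^{-D}$.*

*(i) Model (1) has exactly one stationary point $\mathcal X^o$.*

*(ii) The tensor $\mathcal X^o$ has multi-rank $(r_1,\dots,r_{n_3})$, and it is the unique minimizer of $f$ over all tensors of rank at most $R$.*

*(iii) Its errors satisfy*

$$
\|\mathcal X^o-\mathcal X^*\|\le90\,\sigma_0\sqrt{\frac Dn},\qquad
\|\mathcal X^o-\mathcal X^*\|_F\le20\,\sigma_0\sqrt{\frac{R(n_1+n_2)+\log n_3}{n}}.
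$$

The proof is in Appendix E. We have not optimized the constants.

For MCP, SCAD or capped $\ell_1$ with $\beta=1$, condition (11) becomes

$$
\max\{1,2/\gamma\}\,\varepsilon\le\lambda\le\sigma_{\min}/\max\{3\gamma,60\}.
$$

For any fixed $\gamma$, such a $\lambda$ exists once

$$
n\ge C_\gamma D\max\{t/\sigma_{\min},\ \sigma_0^2/\sigma_{\min}^2\}.
$$

The second term asks only that $\sigma_{\min}$ exceed a constant multiple of the spectral noise level $\eta$, with no factor $\sqrt R$. For a well-conditioned tensor and $t\asymp\|\mathcal X^*\|_*$, the first term gives $n\gtrsim RD$. This is the order of the number of free parameters when $\log n_3\lesssim n_1+n_2$.

**Remark 3.** For these values of $\lambda$, a bound of the form (2) is at least of order $\sqrt R(\eta+tD/n)$. Theorem 4 removes the term involving $t$ and replaces $R\log n_3$ by $\log n_3$. In particular, it gives exact recovery when $\sigma_0=0$.

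## 4 Concluding Remarks

We have identified the exact condition under which the stationary points of (1) obey a dimension-free error bound, together with the sharp constant. We have also shown that eventually flat penalties remove the shrinkage error, and that in Gaussian regression they leave the oracle estimator as the only stationary point.

Our sharpness statement concerns the parameters $(p,\alpha,\varepsilon,R)$. We do not claim that the contribution $2t\tau$ to $\varepsilon$ is optimal. Theorem 4 relies on Gaussian measurements, and we have not extended it to tensor completion or logistic regression.

## Appendix A. Auxiliary Lemmas

In this appendix, $X$ and $Z$ are matrices as in (5), $X^*$ is a matrix of rank $r$, and $\Delta:=X-X^*$. We assume that $\nu=\nu(\varepsilon)<\infty$, so that $\varepsilon\le\theta$.

After padding with zeros and multiplying by orthogonal matrices, we may suppose that all matrices are $m\times m$, that $X=\operatorname{Diag}(x)$ with $x\ge0$, and that $Z=\operatorname{Diag}(z)$. By (3) and (5),

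$$
|z_j|\le\theta\ \text{ for all }j,\qquad z_j\ge(\varepsilon-\nu x_j)_+\ \text{ if }x_j>0. \tag{12}
$$

If $x_j=0$, then changing the sign of the $j$-th row of every matrix preserves $X$ and reverses the sign of $z_j$.

**Lemma 1.** *For every $a>0$ with $a\ge\nu$,*

$$
\varepsilon\|\Delta\|_*-\langle Z,\Delta\rangle\le a\|\Delta\|_F^2+\frac{r(\theta+\varepsilon)^2}{4a}.
$$

**Proof. Step 1.** The left side is affine in each $z_j$. When $x_j=0$, it therefore suffices to treat $z_j=\pm\theta$, and a sign change reduces this to $z_j=\theta$. Hence we may assume that $(\varepsilon-ax_j)_+\le z_j\le\theta$ for all $j$.

Choose an orthogonal matrix $Y$ with $\langle Y,\Delta\rangle=\|\Delta\|_*$. Put $k:=(\theta+\varepsilon)/2$ and

$$
W:=\tfrac1k\operatorname{Diag}\big((\varepsilon-z_j)_+\big),\qquad S:=\tfrac1k(Z-\varepsilon Y)+W,\qquad N:=W-\tfrac ak\Delta.
$$

Then $0\preceq W\preceq I$ and $W\preceq\frac akX$. The diagonal entries of $Z+kW$ lie in $[\varepsilon,\theta]$, so

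$$
\|S-I\|\le\frac1k\Big(\frac{\theta-\varepsilon}2+\varepsilon\Big)=1.
$$

In particular, $\langle S,A\rangle\ge0$ for every symmetric $A\succeq0$. Moreover,

$$
\Phi:=\frac a{k^2}\big(\varepsilon\|\Delta\|_*-\langle Z,\Delta\rangle-a\|\Delta\|_F^2\big)
=\langle N-S,W-N\rangle=\langle S+W,N\rangle-\|N\|_F^2-\langle S,W\rangle.
$$

We must show that $\Phi\le r$.

**Step 2.** Conjugate all matrices by one orthogonal matrix so that the last $m-r$ columns of $X^*$ vanish. Use blocks of sizes $r$ and $m-r$, and let $\mathcal P$ be the map that sets the $(2,2)$ block to zero.

The block $N_{22}=W_{22}-\frac akX_{22}$ is symmetric and negative semidefinite. Thus $\langle S_{22}+W_{22},N_{22}\rangle\le0$. Completing the square in the other three blocks gives $\Phi\le\frac14\|\mathcal P(S+W)\|_F^2-\langle S,W\rangle$, that is,

$$
4\Phi\le\|\mathcal PS\|_F^2+\|\mathcal PW\|_F^2-\big(4\langle S,W\rangle-2\langle\mathcal PS,W\rangle\big). \tag{13}
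$$

**Step 3.** We estimate the three terms in (13). Put $B:=I-S$ and $C:=I+B_{11}=2I-S_{11}$. Since $\|B\|\le1$, both $\|B_{12}\|_F^2$ and $\|B_{21}\|_F^2$ are at most $r-\|B_{11}\|_F^2$. Hence

$$
\|\mathcal PS\|_F^2\le\|I-B_{11}\|_F^2+2r-2\|B_{11}\|_F^2=4r-\|C\|_F^2.
$$

From $W^2\preceq W$ we get $\|W_{11}\|_F^2+\|W_{12}\|_F^2\le\operatorname{Tr}W_{11}$, and so

$$
\|\mathcal PW\|_F^2\le2\operatorname{Tr}W_{11}-\|W_{11}\|_F^2.
$$

Finally, let $J:=\operatorname{Diag}(I_r,2I_{m-r})$. Comparing the coefficients of the four blocks and using $JWJ\succeq0$, we obtain

$$
4\langle S,W\rangle-2\langle\mathcal PS,W\rangle=\langle S,JWJ\rangle+\langle S_{11},W_{11}\rangle\ge2\operatorname{Tr}W_{11}-\langle C,W_{11}\rangle.
$$

Substituting into (13) yields

$$
4\Phi\le4r-\|C\|_F^2-\|W_{11}\|_F^2+\langle C,W_{11}\rangle\le4r.\qquad\Box
$$

**Lemma 2.** *Suppose that $p$ is constant on $[b,\infty)$ and that $h\ge2b$. If $X^*$ has $q$ singular values in $(0,h)$, then*

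$$
\varepsilon\|\Delta_\perp\|_*-\langle Z,\Delta\rangle\le\Big(\nu+\frac{4\theta}h\Big)\|\Delta\|_F^2+(\theta+\varepsilon)\sqrt q\,\|\Delta\|_F.
$$

**Proof.** After sign changes we may assume that $z\ge0$. Since $p'(b)=0$, we have $\nu b\ge\varepsilon$.

Write $Z=Z_1+Z_2$, where $Z_1$ is diagonal with entries $(\varepsilon-\nu x_j)_+\mathbf 1_{x_j>0}$. By (12), $0\preceq Z_2\preceq\theta I$. Also, $Z_2$ is supported on the index set $\Lambda:=\{j:x_j\le b\}$. Let $X^*=\sum_{i\le r}s_iu_iv_i^T$ be an SVD.

**Step 1: the term $Z_1$.** Let $\Pi$ be the Frobenius projection onto $\{A:\|A\|\le\varepsilon\}$. It truncates singular values at $\varepsilon$ and is nonexpansive. We have $Z_1=\varepsilon Y-\Pi(\nu X)$, where $Y:=\operatorname{Diag}(\mathbf 1_{x_j>0})\in\partial\|X\|_*$.

Choose $Y'=Y'_\perp$ with $\|Y'\|\le1$ and $\langle Y',\Delta\rangle=\|\Delta_\perp\|_*$. Then $Y^*:=\sum_iu_iv_i^T+Y'$ belongs to $\partial\|X^*\|_*$. Monotonicity of the subdifferential and nonexpansiveness of $\Pi$ give

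$$
\begin{aligned}
\langle Z_1,\Delta\rangle&\ge\langle\varepsilon Y^*-\Pi(\nu X^*),\Delta\rangle-\nu\|\Delta\|_F^2\\
&=\varepsilon\|\Delta_\perp\|_*+\sum_i(\varepsilon-\nu s_i)_+\,u_i^T\Delta v_i-\nu\|\Delta\|_F^2\\
&\ge\varepsilon\|\Delta_\perp\|_*-\varepsilon\sqrt q\,\|\Delta\|_F-\nu\|\Delta\|_F^2.
\end{aligned}\tag{14}
$$

The last line holds because the terms with $s_i\ge h$ vanish.

**Step 2: the term $Z_2$.** Split $X^*=X'+X''$, where $X'$ collects the terms with $s_i\ge h$, so that $\operatorname{rank}X''=q$. Writing $\operatorname{sym}M=(M+M^T)/2$, put

$$
A:=\operatorname{sym}(-\Delta_{\Lambda\Lambda})=\operatorname{sym}(X'_{\Lambda\Lambda})+\operatorname{sym}(X''_{\Lambda\Lambda}-X_{\Lambda\Lambda}).
$$

The second summand is negative semidefinite on $\ker X''_{\Lambda\Lambda}$, so it has at most $q$ positive eigenvalues. By Weyl's inequality, the $(j+q)$-th largest eigenvalue of $A$ is at most the $j$-th largest eigenvalue of $\operatorname{sym}(X'_{\Lambda\Lambda})$. The positive eigenvalues of $A$ therefore sum to at most $\sqrt q\|\Delta\|_F+\|X'_{\Lambda\Lambda}\|_*$. Consequently,

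$$
-\langle Z_2,\Delta\rangle\le\theta\sqrt q\,\|\Delta\|_F+\theta\|X'_{\Lambda\Lambda}\|_*. \tag{15}
$$

We bound the last term by the argument behind Wedin's theorem [20]. Restrict the identities $s_iu_i=Xv_i-\Delta v_i$ and $s_iv_i=Xu_i-\Delta^Tu_i$ to $\Lambda$. Since $X$ is diagonal and $\|X_{\Lambda\Lambda}\|\le b$, for $s_i\ge h$ we obtain

$$
(s_i-b)^2\big(\|(u_i)_\Lambda\|_2^2+\|(v_i)_\Lambda\|_2^2\big)\le\|\Delta v_i\|_2^2+\|\Delta^Tu_i\|_2^2.
$$

As $s_i-b\ge s_i/2$, it follows that

$$
\|X'_{\Lambda\Lambda}\|_*\le\sum_{s_i\ge h}s_i\|(u_i)_\Lambda\|_2\|(v_i)_\Lambda\|_2\le\frac2h\sum_i\big(\|\Delta v_i\|_2^2+\|\Delta^Tu_i\|_2^2\big)\le\frac4h\|\Delta\|_F^2.
$$

Together with (14) and (15), this proves the lemma. $\Box$

## Appendix B. Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Put $\Delta:=\tilde{\mathcal X}-\mathcal X^*$. As in [10, 22], we combine (7) with (4) at $\mathcal X=\mathcal X^*$ to get

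$$
\alpha\|\Delta\|_F^2\le-\langle\nabla f(\mathcal X^*),\Delta\rangle+\tau\|\Delta\|_*^2-\langle\mathcal Z,\Delta\rangle. \tag{16}
$$

Since $\|\Delta\|_*\le2t$, the right side is at most $\varepsilon\|\Delta\|_*-\langle\mathcal Z,\Delta\rangle$. Apply Lemma 1 with $a=\max\{\nu,\alpha/2\}$ to each transformed slice, and sum over the slices. This gives

$$
(\alpha-a)\|\Delta\|_F^2\le\frac{R(\theta+\varepsilon)^2}{4a},
$$

which is (8). $\Box$

**Proof of Corollary 1.** (i) This is the localization argument of [10, 22]. Suppose that $\|\Delta\|_F>1$. The second part of the RSC condition, (4) and $\|\mathcal Z\|\le\theta$ give

$$
\alpha_2<\alpha_2\|\Delta\|_F\le\big(\theta+\|\nabla f(\mathcal X^*)\|+\tau_2\ell\big)\|\Delta\|_*\le\alpha_2,
$$

a contradiction.

(ii) By (9),

$$
2t\big(\theta+\|\nabla f(\mathcal X^*)\|+\tau_2\ell\big)\le\tfrac5{12}\alpha_2+\tfrac12\alpha_2<\alpha_2,
$$

so part (i) applies. Also $2t\tau_1\ell^2\le\alpha_2\ell/2\le\theta/8$, so we may take $\varepsilon=3\theta/8$. Then (6) gives $\nu\le\frac38\beta\mu<\alpha_1/2$. The first case of (8) completes the proof. $\Box$

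## Appendix C. Proof of Theorem 2

The upper bounds follow from Theorem 1 with $\tau=0$ and $\varrho=\infty$. For the lower bounds we use Hessians that are rank-one perturbations of a multiple of the identity, as do the counterexamples in [12].

Let $s,h>0$, let $N\ge0$ be an integer, and choose a size with $n_3\min\{n_1,n_2\}\ge R+N$. Fix $R+N$ diagonal positions in the transformed slices. Write $(c,c')$ for the tensor whose transform equals $c$ at the first $R$ positions, $c'$ at the other $N$, and zero elsewhere. Set

$$
\mathcal X^*=(h,0),\qquad\tilde{\mathcal X}=(0,s),\qquad\mathcal Z=(\theta,p'(s)),\qquad\Xi=(-\varepsilon,\varepsilon).
$$

By (5), $\mathcal Z\in\partial G(\tilde{\mathcal X})$. Put $\Delta:=\tilde{\mathcal X}-\mathcal X^*$ and $\mathcal K:=\Xi-\mathcal Z-\alpha\Delta$. If $\langle\mathcal K,\Delta\rangle>0$, define

$$
f(\mathcal X^*+\mathcal V):=\frac\alpha2\|\mathcal V\|_F^2-\langle\Xi,\mathcal V\rangle+\frac{\langle\mathcal K,\mathcal V\rangle^2}{2\langle\mathcal K,\Delta\rangle}.
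$$

If $\mathcal K=0$, use the same formula without the last term.

In both cases $f$ is $\alpha$-strongly convex, $\|\nabla f(\mathcal X^*)\|=\varepsilon$, and $\nabla f(\tilde{\mathcal X})=-\mathcal Z$. Thus $\tilde{\mathcal X}$ is stationary for any $\Omega$ that contains it.

**Case I: $\nu\le\alpha/2$.** Take $N=0$ and $h=(\theta+\varepsilon)/\alpha$. Then $\mathcal K=0$ and $\|\Delta\|_F=\mathfrak B$. This proves (i).

**Case II: $\nu>\alpha/2$.** Choose $s$ with $a:=(\varepsilon-p'(s))/s>\alpha/2$, and take $h=(\theta+\varepsilon)/(2a)$. Then

$$
\langle\mathcal K,\Delta\rangle=R(2a-\alpha)h^2-N(\alpha-a)s^2,\qquad\|\Delta\|_F^2=Rh^2+Ns^2.
$$

If some $s$ gives $a\ge\alpha$, then every $N$ is allowed, and $\mathfrak E=\infty$.

Otherwise, take the largest $N$ for which $\langle\mathcal K,\Delta\rangle>0$. Then $(N+1)s^2\ge Rh^2(2a-\alpha)/(\alpha-a)$. Since $s\le\varepsilon/a$, we obtain

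$$
\mathfrak E^2\ge\frac{R(\theta+\varepsilon)^2}{4a(\alpha-a)}-\frac{\varepsilon^2}{a^2}.
$$

Now vary $s$ so that $a\to\nu$. If $\nu=\alpha$, the right side diverges, which completes (iii). If $\nu<\alpha$, it tends to $\mathfrak B^2-\varepsilon^2/\nu^2$. In that case $2\varepsilon\le\theta+\varepsilon$ and $\nu>\alpha-\nu$, so $\varepsilon^2/\nu^2\le\mathfrak B^2/R$. This proves (ii). $\Box$

## Appendix D. Proof of Theorem 3

We have $\Delta_\perp=\tilde{\mathcal X}_\perp$, and hence $\|\Delta_\perp\|_*\le t$. Therefore

$$
\|\Delta\|_*^2\le2\|\mathcal P_T\Delta\|_*^2+2\|\Delta_\perp\|_*^2\le4R\|\Delta\|_F^2+2t\|\Delta_\perp\|_*.
$$

In addition,

$$
-\langle\nabla f(\mathcal X^*),\Delta\rangle\le\|\mathcal P_T\nabla f(\mathcal X^*)\|_F\|\Delta\|_F+\|\nabla f(\mathcal X^*)\|\,\|\Delta_\perp\|_*.
$$

Inserting both estimates into (16) gives

$$
(\alpha-4\tau R)\|\Delta\|_F^2\le\|\mathcal P_T\nabla f(\mathcal X^*)\|_F\|\Delta\|_F+\varepsilon\|\Delta_\perp\|_*-\langle\mathcal Z,\Delta\rangle.
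$$

Apply Lemma 2 to each slice and use the Cauchy–Schwarz inequality. The last two terms then sum to at most

$$
(\nu+4\theta/h)\|\Delta\|_F^2+(\theta+\varepsilon)\sqrt{R_h}\,\|\Delta\|_F.
$$

Rearranging gives (10). $\Box$

## Appendix E. Proof of Theorem 4

We construct $\mathcal X^o$ as a fixed point, control it in the spectral norm, and then apply Theorem 3 at $\mathcal X^o$. Steps 3 and 4 adapt the decoupling idea of Stöger and Zhu [17] from iterates to fixed points.

Put $\rho:=\sigma_{\min}/4$. By (11), $\sigma_{\min}\ge60\theta\ge60\varepsilon$. Since $t\ge R\sigma_{\min}$, this implies

$$
n\ge60C_0RD,\qquad\rho\ge15C_0\eta. \tag{17}
$$

Let $\mathsf A\mathcal V:=(\langle\mathcal A_i,\mathcal V\rangle)_{i\le n}$, $\mathsf E:=\mathrm{Id}-\frac1n\mathsf A^*\mathsf A$ and $\Xi:=\frac1n\sum_ie_i\mathcal A_i$. Then

$$
\nabla f(\mathcal X^*+\mathcal V)=\mathcal V-\mathsf E\mathcal V-\Xi.
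$$

**Step 1: Gaussian estimates.** Recall that a $1$-Lipschitz function of a standard Gaussian vector is sub-Gaussian with variance proxy $1$. In particular, it exceeds its mean by $u$ with probability at most $e^{-u^2/2}$.

The transformed slices of a standard Gaussian tensor $\mathcal G$ are standard Gaussian matrices. Hence

$$
\mathbb E\|\mathcal G\|\le\sqrt{n_1}+\sqrt{n_2}+\sqrt{2\log n_3}\le2\sqrt D.
$$

Gordon's theorem [4] states that, for a closed subset $K$ of the unit sphere, with probability at least $1-2e^{-u^2/2}$,

$$
\sup_{\mathcal V\in K}\big|\|\mathsf A\mathcal V\|_2-\sqrt n\big|\le\mathbb E\sup_{\mathcal V\in K}\langle\mathcal G,\mathcal V\rangle+u+1.
$$

Take $L:=\sqrt{n/D}/100$, $K=\{\|\mathcal V\|_F=1,\ \|\mathcal V\|_*\le L\}$ and $u=\sqrt{2D}$. By (17), the right side is at most $0.04\sqrt n$. So, with probability at least $1-2e^{-D}$,

$$
|\langle\mathsf E\mathcal V,\mathcal V\rangle|\le0.1\|\mathcal V\|_F^2\qquad\text{whenever }\|\mathcal V\|_*\le L\|\mathcal V\|_F. \tag{18}
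$$

It follows that (7) holds at every base point with $\alpha=0.9$, $\tau=L^{-2}=10^4D/n$ and $\varrho=\infty$. Indeed, outside the cone in (18), the right side of (7) is negative. Since $L^2\ge120R$, polarization of (18) also gives

$$
|\langle\mathsf E\mathcal V,\mathcal V'\rangle|\le0.1\|\mathcal V\|_F\|\mathcal V'\|_F\qquad\text{if }\operatorname{rank}\mathcal V,\ \operatorname{rank}\mathcal V'\le5R. \tag{19}
$$

Conditionally on $e$, the tensor $\Xi$ is distributed as $\|e\|_2\,\mathcal G/n$. Hence, with probability at least $1-3e^{-D}$,

$$
\|e\|_2\le2\sigma_0\sqrt n,\qquad\|\Xi\|\le7\eta,\qquad\|\mathcal P_T\Xi\|_F\le\frac{2\sigma_0}{\sqrt n}\Big(\sqrt{R(n_1+n_2)}+\sqrt{2D}\Big). \tag{20}
$$

**Step 2: a fixed point.** Let $F$ apply the firm thresholding function [3]

$$
\varphi(s):=\min\{s,\tfrac32(s-\rho)_+\}
$$

to all transformed singular values. Note that $F(\mathcal X^*)=\mathcal X^*$.

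The slopes of $\varphi$ lie in $[0,\frac32]$. By [6], $F$ is therefore the gradient of a convex function $\Psi$ for which $\frac34\|\cdot\|_F^2-\Psi$ is also convex. Such a gradient is cocoercive [13, Theorem 2.1.5]:

$$
\|F(\mathcal Y)-F(\mathcal Y')\|_F^2\le\tfrac32\langle\mathcal Y-\mathcal Y',F(\mathcal Y)-F(\mathcal Y')\rangle. \tag{21}
$$

Call a pair $(\mathsf E',\Xi')$ *admissible* if $\|\Xi'\|\le\rho/2$ and the linear map $\mathsf E'$ satisfies (19) for ranks at most $4R$. For such a pair, consider

$$
\Gamma(\mathcal V):=F(\mathcal X^*+\Xi'+\mathsf E'\mathcal V)-\mathcal X^*
$$

on the closed set

$$
\mathbb S:=\{\mathcal V:\operatorname{rank}(\mathcal X^*+\mathcal V)\le2R,\ \|\mathcal V\|_F\le2\rho\sqrt R\}.
$$

Let $\mathcal V\in\mathbb S$. Testing $\mathsf E'\mathcal V$ against its rank-$R$ truncation gives $\sigma_{R+1}(\mathsf E'\mathcal V)\le0.1\|\mathcal V\|_F/\sqrt R\le0.2\rho$. By Weyl's inequality, $\sigma_{2R+1}(\mathcal X^*+\Xi'+\mathsf E'\mathcal V)<\rho$. Thus $\mathcal X^*+\Gamma(\mathcal V)$ has rank at most $2R$, and $\Gamma(\mathcal V)$ has rank at most $3R$.

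For $\mathcal V,\mathcal V'\in\mathbb S$, inequality (21) now yields

$$
\|\Gamma(\mathcal V)\|_F\le\tfrac32\big(\sqrt{3R}\,\|\Xi'\|+0.1\|\mathcal V\|_F\big)\le2\rho\sqrt R,
\qquad
\|\Gamma(\mathcal V)-\Gamma(\mathcal V')\|_F\le0.15\|\mathcal V-\mathcal V'\|_F.
$$

So $\Gamma$ has a unique fixed point in $\mathbb S$, and its Frobenius norm is at most $4\sqrt R\,\|\Xi'\|$. As the limit of the iterates started at $0$, the fixed point depends measurably on the pair.

**Step 3: decoupling.** Take $\frac14$-nets of the unit spheres of $\mathbb R^{n_1}$ and $\mathbb R^{n_2}$, of sizes at most $9^{n_1}$ and $9^{n_2}$. Let $\mathbb W$ be the set of tensors that have a single nonzero transformed slice, of the form $uv^T$ with $u,v$ in these nets. By [18, Section 4.4],

$$
|\mathbb W|\le e^{2.2D},\qquad\|\mathcal Y\|\le2\max_{w\in\mathbb W}\langle w,\mathcal Y\rangle\quad\text{for all }\mathcal Y. \tag{22}
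$$

For $w\in\mathbb W$, let $\mathsf Q_w$ be the orthogonal projector onto $w^\perp$. Let $\mathcal V_w$ be the fixed point of the pair $(\mathsf Q_w\mathsf E\mathsf Q_w,\mathsf Q_w\Xi)$ if this pair is admissible, and let $\mathcal V_w=0$ otherwise.

The tensor $\mathcal V_w$ is a function of $(\mathsf Q_w\mathcal A_i,e_i)_{i\le n}$. These variables are independent of the standard Gaussians $\langle\mathcal A_i,w\rangle$. Conditionally on them,

$$
\zeta_w:=\langle w,\Xi+\mathsf E\mathsf Q_w\mathcal V_w\rangle=\frac1n\sum_i\langle\mathcal A_i,w\rangle\big(e_i-\langle\mathsf Q_w\mathcal A_i,\mathcal V_w\rangle\big)
$$

is a centered Gaussian with standard deviation $\|e-\mathsf A\mathsf Q_w\mathcal V_w\|_2/n$. By a union bound, with probability at least $1-2e^{-D}$,

$$
|\zeta_w|\le\frac{3\sqrt D}n\|e-\mathsf A\mathsf Q_w\mathcal V_w\|_2\qquad\text{for all }w\in\mathbb W. \tag{23}
$$

From now on assume (18), (20) and (23). They hold together with probability at least $1-7e^{-D}$.

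The projector $\mathsf Q_w$ raises the rank by at most one, and $\|\mathsf Q_w\Xi\|\le14\eta\le\rho/2$. Thus $(\mathsf E,\Xi)$ and all the projected pairs are admissible. By Step 2 and (17), $\|\mathcal V_w\|_F\le56\sqrt R\,\eta\le\sigma_0/2$. Then (18) gives $\|\mathsf A\mathsf Q_w\mathcal V_w\|_2\le\sigma_0\sqrt n$, and (23) gives $|\zeta_w|\le9\eta$.

**Step 4: the spectral norm.** Let $\mathcal V$ be the fixed point of $(\mathsf E,\Xi)$. Put

$$
\mathcal M:=\Xi+\mathsf E\mathcal V,\qquad\mathcal X^o:=\mathcal X^*+\mathcal V=F(\mathcal X^*+\mathcal M).
$$

We first claim that

$$
\|\mathcal V-\mathcal M\|\le\|\mathcal M\|. \tag{24}
$$

The left side is the largest value of $|\varphi(s)-s|$ over the singular values $s$ of $\mathcal X^*+\mathcal M$. It never exceeds $\rho$, which settles the case $\|\mathcal M\|>\rho$. Suppose that $\|\mathcal M\|\le\rho$. In slice $i$, the first $r_i$ singular values are then at least $3\rho$, so $\varphi$ leaves them unchanged. The others are at most $\|\mathcal M\|$ and are set to zero. This proves (24), and hence $\|\mathcal V\|\le2\|\mathcal M\|$.

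Fix $w\in\mathbb W$ and put $d_w:=\|\mathcal V-\mathsf Q_w\mathcal V_w\|_F$. The arguments of $F$ in the two fixed point equations differ by

$$
\mathcal M-\mathsf Q_w(\Xi+\mathsf E\mathsf Q_w\mathcal V_w)=\zeta_ww+\mathsf E(\mathcal V-\mathsf Q_w\mathcal V_w). \tag{25}
$$

The tensors $\mathcal V-\mathcal V_w$ and $\mathcal V-\mathsf Q_w\mathcal V_w$ have rank at most $5R$. So (19) and (21) give $\|\mathcal V-\mathcal V_w\|_F\le\frac32(9\eta+0.1d_w)$.

Since $\mathcal V-\mathsf Q_w\mathcal V_w=\mathsf Q_w(\mathcal V-\mathcal V_w)+\langle w,\mathcal V\rangle w$, we obtain

$$
d_w\le\tfrac32(9\eta+0.1d_w)+2\|\mathcal M\|,\qquad\text{and thus}\qquad d_w\le16\eta+2.5\|\mathcal M\|.
$$

Taking the inner product of (25) with $w$ gives

$$
\langle w,\mathcal M\rangle\le9\eta+0.1d_w\le10.6\eta+0.25\|\mathcal M\|.
$$

By (22), it follows that $\|\mathcal M\|\le45\eta\le\rho$. In particular, $\|\mathcal V\|\le90\eta$.

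**Step 5: conclusion.** By the proof of (24), $\mathcal X^o$ is obtained from $\mathcal X^*+\mathcal M$ by truncating slice $i$ to rank $r_i$. It has multi-rank $(r_1,\dots,r_{n_3})$, and its nonzero singular values are at least $3\rho$. It is feasible, because

$$
\|\mathcal X^o\|_*\le\|\mathcal X^*\|_*+R\rho\le t.
$$

The gradient $\nabla f(\mathcal X^o)=\mathcal V-\mathcal M$ is the negative of the discarded part. It is therefore orthogonal to the tangent space at $\mathcal X^o$, and its spectral norm is at most $45\eta$.

Apply Theorem 3 with $\mathcal X^o$ in place of $\mathcal X^*$ and with $h=3\rho\ge2b$. Its hypotheses hold, since $45\eta+2t\tau\le\varepsilon$ and

$$
\kappa\ge0.9-\tfrac12-\tfrac1{30}-\tfrac4{45}>\tfrac14.
$$

The numerator in (10) vanishes, so every stationary point equals $\mathcal X^o$. A stationary point exists because (1) attains its minimum on the compact set $\Omega$. This proves (i).

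Applying Theorem 3 at $\mathcal X^*$ with the same $h$ gives $\|\mathcal X^o-\mathcal X^*\|_F\le4\|\mathcal P_T\Xi\|_F$. Together with (20) and Step 4, this proves (iii).

Finally, $2\|\nabla f(\mathcal X^o)\|<3\rho$. By the Eckart–Young theorem, $\mathcal X^o$ is a best rank-$R$ approximation of $\mathcal X^o-2\nabla f(\mathcal X^o)$. Let $\operatorname{rank}\mathcal X\le R$ and $\mathcal H:=\mathcal X-\mathcal X^o$. Then $\|\mathcal H+2\nabla f(\mathcal X^o)\|_F\ge\|2\nabla f(\mathcal X^o)\|_F$, which means that $\langle\nabla f(\mathcal X^o),\mathcal H\rangle\ge-\frac14\|\mathcal H\|_F^2$. Using (18), we conclude that

$$
f(\mathcal X)-f(\mathcal X^o)=\langle\nabla f(\mathcal X^o),\mathcal H\rangle+\frac1{2n}\|\mathsf A\mathcal H\|_2^2\ge0.2\,\|\mathcal H\|_F^2.
$$

This proves (ii). $\Box$
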